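# Doubly Exponential List Sizes for Identifying Automatic Language Collections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charikar, Pabbaraju and Tewari showed that a countable collection of languages can be identified in the limit with $k$ guesses per step exactly when it satisfies a tell-tale condition with $k$ levels of recursion. We ask how deep this recursion can go for a collection with a short description.

We answer this question for *automatic* collections. In such a collection, one deterministic finite automaton recognizes the names of the languages, and another decides membership by reading a name and a string in parallel. For automata with at most $n$ states, the largest finite list size that can be necessary is $2^{2^{\Theta(n)}}$ over any fixed name alphabet with at least two letters. Over unrestricted alphabets it is $2^{2^{n\log_2 n\pm O(n)}}$.

The upper bound comes from a single pumping pattern, which occurs in an automatic collection exactly when no finite list size works. Deciding whether some list size works for an automatic collection is PSPACE-complete. If the membership automaton is given one counter, this problem is undecidable and the list size has no computable bound.

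## 1 Introduction

In Gold's model of language learning [Gol67], a learner watches an enumeration of an unknown language from a known collection. From some time on, it must always name that language. Angluin [Ang80] determined when this is possible: every language needs a finite subset, called a tell-tale, that lies in none of its proper sublanguages in the collection.

Charikar, Pabbaraju and Tewari [CPT25] let the learner give $k$ guesses at each step, one of which must be right. They characterized this task by the *$k$-Angluin condition*, which nests Angluin's condition $k$ times. They also showed that the same condition decides whether i.i.d. examples give exponentially small error or no vanishing error at all. Both problems are therefore governed by the least list size that works. We call it the *list number* $\lambda(\mathcal C)$ of the collection $\mathcal C$, and set $\lambda(\mathcal C)=\infty$ if no size works.

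The characterization gives a separate test for each $k$. Suppose that we are handed a description of a collection, and the tests for $k=1,2,3,\dots$ keep failing. Is there a point at which we may conclude that all of them fail? How late can the first success come?

We study these questions for automatic collections, a standard finite-state model in inductive inference [JLS12]. Up to renaming strings, the model includes the examples that separate list sizes in [CPT25], as well as their example with infinite list number. The separating examples use about $k$ states to force $k$ guesses. We show that $O(\log\log k)$ states are enough, and that this is optimal over a fixed alphabet.

### 1.1 Main Results

An *$n$-state automatic collection* is given by two deterministic finite automata with at most $n$ states each. The first accepts a set $I$ of names. The second reads a name $y$ and a string $x$ in parallel and decides whether $x\in L_y$. Our first result gives small automata with very large, but finite, list numbers.

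**Theorem 1 (Lower Bound).** *For every $m\ge2$ there are:*

1. *an $O(m)$-state automatic collection, with binary names and strings, whose list number is exactly $2^{2^m}$;*
2. *an $(m+O(1))$-state automatic collection, over alphabets depending on $m$, whose list number is exactly $2^{m!}$.*

By [CPT25], these collections are identified at an exponential rate with that many guesses, and at no vanishing rate with one guess fewer. The next theorem shows that both constructions are essentially extremal.

**Theorem 2 (Upper Bound).** *Let $\mathcal C$ be an $n$-state automatic collection whose name alphabet has $\gamma\ge2$ letters. If $\lambda(\mathcal C)$ is finite, then*
$$\lambda(\mathcal C)\le 2^{2^{\,n\log_2\min\{\gamma,n\}+O(n)}},$$
*where the implied constant is absolute.*

So the largest finite list number is $2^{2^{\Theta(n)}}$ for each fixed $\gamma\ge2$, and $2^{2^{n\log_2n\pm O(n)}}$ when the alphabets are unrestricted.

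To prove Theorem 2, we replace the infinite sequence of $k$-Angluin conditions by one forbidden pattern, which we call a *pump* (Section 4). The pattern involves no recursion, and an algorithm can search for it.

**Theorem 3 (Characterization and Complexity).** *An automatic collection has finite list number if and only if it has no pump. Given the two automata and their alphabets, deciding whether the list number is finite is PSPACE-complete. The list number itself is computable.*

The finite-state assumption cannot be relaxed much.

**Theorem 4 (One Counter).** *If the membership automaton may be a deterministic one-counter automaton, then finiteness of the list number is undecidable. Moreover, no computable function of the description bounds the finite list numbers.*

### 1.2 Other Related Work

**List Identification.** Lists are closely related to teams of learners [Smi82, JS96]. Since [CPT25], list identification has been connected to learning from annotated examples [CKP26], and a non-uniform version has been characterized [MSVY26]. We know of no earlier computable bound on the finite list numbers of automatic collections, and of no earlier procedure for deciding finiteness.

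**Automatic Collections.** Jain, Luo and Stephan [JLS12] showed that Angluin's condition characterizes computable identification of automatic collections with one guess. That condition is first-order, and hence decidable by the theory of automatic structures [KN95]. The same reasoning decides the $k$-Angluin condition for each fixed $k$. It does not decide whether some $k$ works, because the formula grows with $k$.

**Ranks of Automatic Structures.** The closest precedents for Theorem 2 are the results that automatic ordinals lie below $\omega^\omega$ [Del04], and that automatic linear orders and trees have finite rank [KRS05]. Those concern different ranks. Combining Ramsey arguments with pumping is a known method in this area; see, for example, [BGLZ22]. Our constructions use two classical devices: the ruler (or Zimin) word, and the recognition of invalid computations by pointing to one local error [MS72].

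## 2 Overview of Techniques

We start from the canonical collections of [CPT25], written in unary.

**Example.** For a binary name $y$, let $L_y$ contain $0^i$, for $i\ge1$, unless the $i$-th letter of $y$ is $1$. Membership takes a constant number of states. Allowing at most $k$ ones in a name takes $k+2$ states and gives list number $k+1$. Allowing all names gives list number $\infty$.

Appending $0^N1$ to a name deletes one long string from its language. No finite tell-tale protects against this for all $N$. Each further time the operation can be repeated, the learner needs another guess.

**Lower Bound.** We need a small automaton that allows very many repetitions, but not unboundedly many. The first exponential comes from letting the strings check the name. If a name has an error, we add to its language a copy of the name with the error marked. This string belongs to no other language, so faulty names are harmless. With $O(m)$ states, we can thus require neighboring $m$-bit blocks of a name to agree.

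The second exponential comes from parts of the name that the language does not reveal. The visible part is a word over $M=2^m$ keys. The hidden part certifies that a greedy search for some decreasing sequence of keys stops exactly at the end of the word. There are $2^M$ such sequences, so at most $2^M$ prefixes of any word can be certified. The ruler word attains this bound.

Over large alphabets, the keys can be permutations of $m$ states. Agreement between neighboring keys is then enforced by inclusion between languages.

**Upper Bound.** A large list number gives a long descending chain of languages, each agreeing with its predecessor on all short strings. We cut their names at common positions and splice two of them to form a pump.

Two kinds of information must match at the cuts. A *profile* must match at two different positions, whereas a *link* need only match between two names at one position. There can be $2^{\Theta(n^2)}$ links, but only the smaller number of profiles enters the exponent of our pigeonhole bound. This distinction makes the bound tight.

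**Roadmap.** Section 3 fixes notation, and Section 4 defines pumps. Sections 5 and 6 prove Theorems 2 and 1. Section 7 completes the proof of Theorem 3 and proves Theorem 4.

## 3 Preliminaries

Languages are subsets of $\Sigma^*$ for a finite alphabet $\Sigma$, and $\varepsilon$ is the empty word. As in [CPT25], collections are countable and their members are nonempty.

**Definition (List Identification).** A $k$-list identifier maps each finite sequence of strings to a list of $k$ languages from $\mathcal C$. It identifies $\mathcal C$ in the limit if, on every enumeration of every $L\in\mathcal C$, all but finitely many of its lists contain $L$.

For $L\in\mathcal C$, declare $\Psi(L,0)$ false. For $k\ge1$, let $\Psi(L,k)$ say that there is a finite $T\subseteq L$ such that every $L'\in\mathcal C$ with $T\subseteq L'\subsetneq L$ satisfies $\Psi(L',k-1)$. By induction, $\Psi(L,k)$ implies $\Psi(L,k+1)$. We use the following result.

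**Theorem ([CPT25, Theorem 1]).** *A countable collection $\mathcal C$ is $k$-list identifiable in the limit if and only if $\Psi(L,k)$ holds for every $L\in\mathcal C$.*

Write $L'\prec_NL$ if $L'\subsetneq L$ and the two languages have the same strings of length less than $N$. Since $\Sigma$ is finite, for $k\ge1$ we have
$$\neg\Psi(L,k)\iff\forall N\ \exists L'\in\mathcal C:\ L'\prec_NL\ \text{ and }\ \neg\Psi(L',k-1).\tag{1}$$
Two further facts follow directly from the definition.

- **(F1)** If every strictly descending chain in $\mathcal C$ starting at $L$ has at most $k$ members, then $\Psi(L,k)$ holds.
- **(F2)** If $L$ has a *private* string, meaning one in no other language of $\mathcal C$, then $\Psi(L,1)$ holds.

**Definition (Automatic Collection).** Let $\Gamma$ be a finite name alphabet. For $y\in\Gamma^*$ and $x\in\Sigma^*$, form the word of pairs $y\otimes x$ by writing $y$ above $x$ and padding the shorter word on the right with a new symbol $\#$. An $n$-state automatic collection is given by two complete deterministic finite automata with at most $n$ states each. The *name automaton* accepts a nonempty set $I\subseteq\Gamma^*$. The *membership automaton* defines
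$$L_y=\{x: y\otimes x\text{ is accepted}\}.$$
The collection is $\mathcal C=\{L_y:y\in I\}$. A language may have several names.

**Cutting a language at a position.** A *stub* of length $N$ is either a word $p\in\Sigma^N$, called *open*, or a word $p=x\#^{N-|x|}$ with $x\in\Sigma^*$ and $|x|<N$, called *closed*. For an open stub, the *residual* $L/p$ is $\{x':px'\in L\}$. For a closed stub, $L/p$ is $\{\varepsilon\}$ if $x\in L$ and is empty otherwise.

For any fixed $N$, we have $L'\subseteq L$ exactly when $L'/p\subseteq L/p$ for all stubs $p$ of length $N$. The closed stubs account for precisely the strings shorter than $N$.

Let $Q$ be the state set of the membership automaton, and let the pair $(\#,\#)$ leave every state unchanged. A *tagged state* is an element of $Q\times\{\text{open},\text{closed}\}$. For a possibly padded word $u$ and a stub $p$ of the same length, let $\delta(u,p)$ be the state reached on $(u,p)$, tagged with the kind of $p$.

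For a tagged state $q$ and $v\in\Gamma^*$, let $K(q,v)$ be the set of strings $x$ for which $v\otimes x$ is accepted from $q$. Here only $x=\varepsilon$ is allowed if $q$ is closed. Then
$$L_{uv}/p=K(\delta(u,p),v)\qquad\text{if }|p|=|u|,\tag{2}$$
$$L_y/p=K(\delta(y\#^{|p|-|y|},p),\varepsilon)\qquad\text{if }|p|\ge|y|.\tag{3}$$

## 4 The Pump Condition

For $u\in\Gamma^*$, let
$$S(u)=\{\delta(u,p):p\text{ is a stub of length }|u|\}.$$
The *signature* $\operatorname{sig}(u)$ consists of $S(u)$ and the state of the name automaton after $u$. Note that $\operatorname{sig}(uz)$ is determined by $\operatorname{sig}(u)$ and $z$.

**Definition (Pump).** A pump is a pair $(u,v)$ with $uv\in I$ such that
$$\forall N\ \exists z\in\Gamma^*:\quad\operatorname{sig}(uz)=\operatorname{sig}(u)\ \text{ and }\ L_{uzv}\prec_NL_{uv}.$$

Equality of signatures ensures that $uzv\in I$. Thus a pump is a failure of Angluin's original condition in which the offending sublanguages arise by inserting a loop at one fixed place in the name. Such a failure reproduces itself.

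**Lemma 5 (Pump $\implies$ No Finite List).** *If $(u,v)$ is a pump, then $\Psi(L_{uv},k)$ fails for every $k$.*

*Proof.* Let $U$ be the set of words with the same signature as $u$, and let $S=S(u)$. Take $u^*\in U$ and $j\ge0$. By (2), the relation $L_{u^*zv}\prec_{|u^*|+j}L_{u^*v}$ holds exactly when:

- $K(q,zv)\subseteq K(q,v)$ for all $q\in S$, and some inclusion is strict;
- the two sets are equal for closed $q\in S$;
- the two sets agree on strings shorter than $j$ for open $q\in S$.

These conditions do not depend on $u^*$. Since $(u,v)$ is a pump, for every $u^*\in U$ and every $N$ there is therefore a $z$ with $u^*z\in U$ and $L_{u^*zv}\prec_NL_{u^*v}$. Also, $u^*v\in I$ for all $u^*\in U$. Induction on $k$ using (1) now shows that $\Psi(L_{u^*v},k)$ fails for all $u^*\in U$. ∎

## 5 Upper Bound

We now prove a quantitative converse to Lemma 5. Let $\gamma=|\Gamma|$, and put
$$P=n\cdot\min\{(3(n+1))^n,\ (12(\gamma+1))^n\},\qquad D=2^{2n^2}P,\qquad r=(2D)^{P+1}.$$

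**Theorem 6 (No Pump $\implies$ Bounded List).** *An $n$-state automatic collection with no pump has list number less than $r$.*

Since
$$\log_2\log_2r=\log_2P+O(\log(n+1))\le n\log_2\min\{\gamma,n\}+O(n),$$
Lemma 5 and Theorem 6 together give Theorem 2 and the first assertion of Theorem 3.

For the rest of this section, suppose that there is no pump but that $\Psi(L,r-1)$ fails for some $L\in\mathcal C$. For each pair $(u,v)$ with $uv\in I$, fix a value $N(u,v)$ of $N$ for which the definition of a pump fails. It then fails for all larger $N$ as well.

### 5.1 A Long Chain

We choose names $y_1,\dots,y_r\in I$ and integers $N_1<N'_1<N_2<N'_2<\cdots$. Writing $L_j=L_{y_j}$, we maintain that $\Psi(L_j,r-j)$ fails. Start with $L_1=L$. Given $y_j$, proceed as follows.

**(a)** Choose $N_j\ge|y_j|$ such that $N_j\ge N(u,v)$ whenever $uv\in I$ and $|uv|=|y_j|$.

**(b)** Choose $N'_j\ge N_j+n$ so large that both of the following hold.

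- If $p,p'$ are open stubs of a common length $N\le N_j$ and $L_j/p\ne L_j/p'$, then these residuals differ on a string shorter than $N'_j-N$.
- No name $y$ of length at most $N_j$ satisfies $L_y\prec_{N'_j}L_j$.

**(c)** If $j<r$, use (1) to choose $y_{j+1}$ with $L_{j+1}\prec_{N'_j}L_j$ and $\neg\Psi(L_{j+1},r-j-1)$.

Steps (a) and (b) each impose finitely many requirements, and each requirement holds for all large enough values. For $a<b$ we obtain
$$|y_a|\le N_a<|y_b|\qquad\text{and}\qquad L_b\prec_{N'_a}L_a.\tag{4}$$

**Claim 7 (Later Languages Make Finer Distinctions).** *Let $a\le b$, and let $p,p'$ be stubs of the same kind and the same length $N\le N_a$. If $L_b/p=L_b/p'$, then $L_a/p=L_a/p'$.*

*Proof.* Any difference between $L_a/p$ and $L_a/p'$ is visible from membership in $L_a$ of strings shorter than $N'_a$. This is immediate for closed stubs and follows from (b) for open stubs. The languages $L_a$ and $L_b$ agree on all such strings. ∎

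### 5.2 Profiles and Links

For $a<b$, write $y_b=u_{ab}v_{ab}$ with $|u_{ab}|=N_a$. Define a map $g_{ab}$ on $S(u_{ab})$ by
$$g_{ab}(\delta(u_{ab},p))=L_a/p.$$
This is well defined. Two stubs with the same tagged state have the same kind and, by (2), the same residual in $L_b$. Claim 7 then gives them the same residual in $L_a$.

Define the *profile* and the *link* of $(a,b)$ by
$$\pi_{ab}=(\operatorname{sig}(u_{ab}),g_{ab}),\qquad\rho_{ab}=\{(\delta(u_{ab},p),\delta(u_{ar},p)):p\text{ is a stub of length }N_a\}.$$
The profile compares $y_b$ with the earlier language $L_a$. The link compares it with the last name $y_r$. Both states in a pair have the same tag, so there are at most $2^{2n^2}$ links.

**Claim 8 (Few Profiles).** *At most $P$ different profiles occur.*

*Proof.* There are at most $n$ choices for the state of the name automaton. Each closed state is absent from $S(u_{ab})$, mapped to $\emptyset$, or mapped to $\{\varepsilon\}$. This gives at most $3^n$ choices. We count the choices for the open states in two ways.

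By (3), each open state is absent or is mapped to one of the at most $n$ languages $K(q',\varepsilon)$ with $q'$ open. This gives at most $(n+1)^n$ choices.

For the second count, note that these languages are accepted from the states of a single deterministic automaton with at most $n$ states. Any two distinct ones therefore differ on a string shorter than $n$. By (4) and $N'_a\ge N_a+n$, the language $g_{ab}(q)$ agrees with $K(q,v_{ab})$ on all such strings. Hence the map on open states is determined by:

- its domain;
- the first $n$ letters of $v_{ab}$, padded if necessary;
- the set of states from which the rest of $v_{ab}$, paired with the empty string, is accepted.

This gives at most $2^n(\gamma+1)^n2^n$ choices. ∎

**Claim 9 (A Matching Triple).** *There are $a<b<c\le r$ with $\pi_{ab}=\pi_{ac}=\pi_{bc}$ and $\rho_{ab}=\rho_{ac}$.*

*Proof.* Let $J_0=\{1,\dots,r\}$. For $i=1,\dots,P+1$, let $a_i=\min J_{i-1}$. Let $J_i$ be a largest subset of $J_{i-1}\setminus\{a_i\}$ on which the map $j\mapsto(\pi_{a_ij},\rho_{a_ij})$ is constant.

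This map takes at most $D$ values, so $|J_i|\ge(|J_{i-1}|-1)/D$. By induction, $|J_i|\ge(2D)^{P+1-i}$. In particular, $J_{P+1}$ is nonempty.

Each step selects one profile. By Claim 8, two steps $i<i'$ select the same one. Take $a=a_i$, $b=a_{i'}$ and any $c\in J_{P+1}$. Then $b,c\in J_i$ and $c\in J_{i'}$, which gives the required equalities. ∎

### 5.3 Splicing

*Proof of Theorem 6.* Take $a<b<c$ from Claim 9. Put
$$u'=u_{ab},\qquad v=v_{ab},\qquad u=u_{ac},$$
and define $z$ by $uz=u_{bc}$. The words $u'$, $u$ and $uz$ have the same signature. Let $S$ be their common set of tagged states, and let $g$ be the common map in the three profiles. Since $u'v=y_b\in I$, we have $uv\in I$. Also $|uv|=|y_b|$.

We first show that $L_{uv}=L_b$. Let $p$ be a stub of length $N_a$. Because $\rho_{ab}=\rho_{ac}$, there is a stub $p'$ with
$$\delta(u',p')=\delta(u,p)\qquad\text{and}\qquad\delta(u_{ar},p')=\delta(u_{ar},p).$$
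By (2), the first equality gives $L_{uv}/p=L_b/p'$. The second gives $L_r/p'=L_r/p$, and hence $L_b/p'=L_b/p$ by Claim 7. So $L_{uv}$ and $L_b$ have the same residual at every $p$, and are equal.

Next we show that $L_{uzv}\prec_{N_b}L_b$. As $p$ ranges over the stubs of length $N_a$, the pairs $(L_b/p,\ L_a/p)$ range over
$$(K(q,v),\ g(q)),\qquad q\in S.$$
By (4), it follows that $K(q,v)\subseteq g(q)$ for all $q\in S$, with equality for closed $q$ and strict inclusion for some $q$.

Now let $p$ range over the stubs of length $N_b$, and put $q=\delta(uz,p)$. Every $q\in S$ arises in this way. We have $L_{uzv}/p=K(q,v)$ by (2), and $L_b/p=g_{bc}(q)=g(q)$. Thus $L_{uzv}\prec_{N_b}L_b$.

We have found $z$ with $\operatorname{sig}(uz)=\operatorname{sig}(u)$ and $L_{uzv}\prec_{N_b}L_{uv}$. But step (a) ensured that $N_b\ge N(u,v)$. This is a contradiction. ∎

**Remark.** In an automatic collection, if each language satisfies $\Psi(L,k)$ for its own $k$, then one $k$ works for all languages. Indeed, Lemma 5 excludes a pump, and Theorem 6 applies. For general collections this is false, as a disjoint union of collections with list numbers $1,2,3,\dots$ shows.

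## 6 Lower Bound

We first describe a collection with list number $2^M$ without regard to automata. We then implement it in two ways.

### 6.1 Complete Words

Let $A$ be a totally ordered set of $M$ *keys*, and let $\circ$ be a blank symbol. For $H\subseteq A$, the *$H$-scan* of a word over $A\cup\{\circ\}$ moves from left to right. It waits for the first occurrence of the largest key in $H$, then for the next occurrence of the second largest, and so on. It stops on finding the smallest key in $H$. The $\emptyset$-scan stops before reading anything.

Call a word *complete* if some scan stops exactly at its end.

**Lemma 10.** *Every word has at most $2^M$ complete prefixes. There is also a word $Z$ of $2^M-1$ keys such that every word obtained from a prefix of $Z$ by inserting blanks in front of keys is complete.*

*Proof.* Each of the $2^M$ scans stops at no more than one position, which proves the first statement.

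For the second, call the keys $1<\dots<M$. Let $Z_0=\varepsilon$ and $Z_i=Z_{i-1}\,i\,Z_{i-1}$. We show by induction that each prefix of $Z_i$ is complete by means of some $H\subseteq\{1,\dots,i\}$. Prefixes of $Z_{i-1}$ are covered by the hypothesis. Any other prefix is $Z_{i-1}\,i\,w$ for a prefix $w$ of $Z_{i-1}$. If $H\subseteq\{1,\dots,i-1\}$ works for $w$, then $H\cup\{i\}$ works for this prefix. Take $Z=Z_M$, and note that scans ignore blanks. ∎

For a word $w$ that is empty or ends in a key, let $E_w$ consist of all words except the prefixes of $w$ that end in a key. For two such words $w,w'$,
$$E_{w'}\subseteq E_w\iff w\text{ is a prefix of }w'.\tag{5}$$

**Lemma 11.** *A collection that contains $E_w$ for every complete $w$ has list number at least $2^M$. The same holds if one fixed set of nonempty strings over a disjoint alphabet is added to every $E_w$.*

*Proof.* For any key $a$, we have $E_{w\circ^Na}\prec_NE_w$. Suppose that $w$ consists of the first $j$ keys of $Z$, with blanks inserted in front of keys. Downward induction on $j$, using (1) and Lemma 10, shows that $\Psi(E_w,2^M-1-j)$ fails. Now take $j=0$. Adding the fixed set does not affect the argument. ∎

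Completeness can be certified by recording the key that the scan is waiting for before and after each letter. A *certificate* for $w=a_1\cdots a_t$ is a sequence of triples $(a_i,h_i,h'_i)$, with $h_i,h'_i\in A$, that obeys these local rules:

- if $i<t$ and $a_i\ne h_i$, then $h'_i=h_i$;
- if $i<t$ and $a_i=h_i$, then $h'_i<h_i$;
- $a_t=h_t$, and $h'_t$ is the least key.

A certificate is *sound* if $h'_i=h_{i+1}$ for all $i<t$. The empty sequence counts as a sound certificate for $\varepsilon$.

A word is complete exactly when it has a sound certificate. Given a scan, let $h_i$ be the key awaited at position $i$. Conversely, a sound certificate describes the scan for $H=\{h_1,\dots,h_t\}$.

In both constructions, the names are all certificates, whether sound or not.

### 6.2 Binary Alphabets

*Proof of Theorem 1(1).* Let $A=\{0,1\}^m$ in lexicographic order, so that $M=2^m$. Write a blank as $\circ^m$. A certificate then becomes a word $y$ with three tracks, divided into blocks of length $m$. The local rules can be checked with a counter modulo $m$ and a constant number of comparison flags. So the name automaton has $O(m)$ states.

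Regard $E_w$ as $\{0,1,\circ\}^*$ with the codes of the excluded prefixes removed. Statement (5) and Lemma 11 are unaffected. For a certificate $y$ of $w$, put
$$L_y=E_w\cup F_y.$$
The set $F_y$ consists of copies of $y$ over a fresh alphabet with exactly one position $i$ marked. We require that $i+m\le|y|$, and that the third track at position $i$ differs from the second track at position $i+m$. Thus $F_y$ is empty exactly when $y$ is sound.

The first letter of a nonempty string tells the membership automaton which part to test. For $E_w$, it compares the string with the first track while counting modulo $m$. For $F_y$, it checks the copy letter by letter, stores the marked bit, and counts $m$ steps to the comparison. Both tests use $O(m)$ states.

Lemma 11 gives $\lambda(\mathcal C)\ge2^M$. For the reverse inequality, consider a name $y$.

- If $y$ is unsound, each string in $F_y$ is private. So $\Psi(L_y,1)$ holds by (F2).
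- If $y$ is sound, every sublanguage of $L_y$ in $\mathcal C$ is $E_{w'}$ for a complete word $w'$. By (5) and Lemma 10, a strictly descending chain of these has at most $2^M$ members. So $\Psi(L_y,2^M)$ holds by (F1).

Hence $\lambda(\mathcal C)=2^{2^m}$.

Both alphabets have constant size. Encode their letters by binary blocks of one common length, and reject words that are not encodings. This multiplies the number of states by a constant. An injective recoding of strings does not change $\Psi$. ∎

### 6.3 Unrestricted Alphabets

*Proof of Theorem 1(2).* Let $A$ be the set of permutations of $[m]=\{1,\dots,m\}$, ordered with the identity first, so that $M=m!$. Each triple $(a_i,h_i,h'_i)$ is now a single letter. The name automaton then needs only $O(1)$ states.

For a certificate $y$ of $w$, set $h_i=h'_i=\mathrm{id}$ when $i>|y|$. Define its *discrepancies* by
$$d_i=h_{i+1}(h'_i)^{-1},\qquad i\ge1.$$
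We have $d_i=\mathrm{id}$ for $i\ge|y|$, and $y$ is sound exactly when every $d_i$ is the identity. Treating $[m]$ as a fresh alphabet, put
$$G_y=\{c_1\cdots c_t\in[m]^+:\ c_{i+1}=d_i(c_i)\text{ for all }i<t\},\qquad L_y=E_w\cup G_y.$$

Testing membership in $E_w$ takes $O(1)$ states. To test membership in $G_y$, the automaton stores $s=(h'_i)^{-1}(c_i)$ after position $i$. At the next position it checks that $c_{i+1}=h_{i+1}(s)$. The total is $m+O(1)$ states.

All sound certificates have the same set $G_y$. So Lemma 11 gives $\lambda(\mathcal C)\ge2^M$.

For the reverse inequality, suppose that $G_{y'}\subseteq G_y$. Since discrepancies are bijections, each $c\in[m]$ occurs at position $i$ of some string in $G_{y'}$ of length $i+1$. The $i$-th discrepancies of $y$ and $y'$ therefore agree at $c$. It follows that $y$ and $y'$ have the same discrepancies.

Now consider a chain $L_{y_1}\supsetneq\dots\supsetneq L_{y_s}$, where $y_j$ certifies $w_j$. All these names have the same discrepancies. By (5), each $w_j$ is then a proper prefix of the next.

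The common discrepancies are the identity from position $|y_1|$ onward. Deleting the first $|y_1|$ letters of any $y_j$ therefore leaves a sound certificate. The words certified in this way are $s$ distinct complete prefixes of one word. Lemma 10 gives $s\le2^M$, and (F1) gives $\lambda(\mathcal C)=2^{m!}$. ∎

## 7 Deciding List Identifiability

### 7.1 Finite Automata $\implies$ PSPACE-Complete

We prove the remaining assertions of Theorem 3.

**Membership in PSPACE.** We search for a pump. To compare $L_{uzv}$ with $L_{uv}$ when $|z|\ge|v|$, run two copies of the membership automaton on a common stub. After $u$, the first copy reads $zv$ and the second reads $v\#^{|z|}$. Let $R$ be the set of reachable pairs of tagged states. It starts as $\{(q,q):q\in S(u)\}$ and can be updated letter by letter.

At the end, (3) shows that the pairs of residuals of the two languages are exactly
$$(K(q,\varepsilon),K(q',\varepsilon)),\qquad(q,q')\in R.$$
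Proper inclusion can thus be tested from $R$ in polynomial time. To test agreement on strings shorter than $N$, flag the pairs that are closed at position $N$ and follow their descendants in a second set $R'$. Agreement means that the residuals are equal for every final pair in $R'$.

While $z$ is being read, call $R$ together with the current state of the name automaton a *configuration*. Consider the following nondeterministic procedure. It guesses words one letter at a time and does not store them.

1. Guess $u$ and store $\operatorname{sig}(u)$.
2. Guess $v$ together with the first $|v|$ letters of $z$, updating the configuration. Check that $uv\in I$. Also store the reachability relation on pairs of tagged states induced by $(v,\#^{|v|})$.
3. Guess further letters of $z$. At some point store the configuration, and continue for at least one letter until it recurs. Flag the closed pairs at that moment.
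4. Guess the rest of $z$, updating the configuration and $R'$. Check that $\operatorname{sig}(uz)=\operatorname{sig}(u)$, using that $S(uz)$ is the first projection of $R$.
5. Apply the relation stored in step 2 to $R$ and $R'$. Accept if the tests for proper inclusion and agreement both succeed.

The procedure uses polynomial space. If it accepts, repeating the cycle in step 3 moves the flagging position arbitrarily far and changes none of the checks. So $(u,v)$ is a pump.

Conversely, let $(u,v)$ be a pump, and let $X$ be the number of configurations. A fixed $z$ satisfies $L_{uzv}\prec_NL_{uv}$ for only finitely many $N$. There is therefore a $z$ with
$$|z|\ge|v|+X,\qquad\operatorname{sig}(uz)=\operatorname{sig}(u),\qquad L_{uzv}\prec_{|uv|+X}L_{uv}.$$
Some configuration repeats between positions $|uv|$ and $|uv|+X$, which gives an accepting run. By Savitch's theorem that NPSPACE equals PSPACE [Sav70], both the existence and the absence of a pump can be decided in polynomial space.

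**Hardness.** It is PSPACE-complete to decide whether a nondeterministic finite automaton $B$ accepts every word in $\{a,b\}^*$ [MS72]. Given $B$, take as names all words $y=w\diamond t$ with $w\in\{a,b\}^*$ and $t\in\{0,1\}^*$, where $\diamond$ is a separator. Let $L_y$ contain:

- every $0^i$ with $i\ge1$, unless the $i$-th letter of $y$ is $1$;
- every copy of $y$, over a fresh alphabet, whose prefix $w\diamond$ is annotated with an accepting run of $B$ on $w$.

Deterministic automata for this collection can be built in polynomial time. If $B$ accepts every word, then every language has a private string, and the list number is $1$.

If $B$ rejects some $w$, then $L_{w\diamond t0^N1}\prec_NL_{w\diamond t}$ for all $t$ and $N$. By (1) and induction on $k$, these languages fail $\Psi(\cdot,k)$ for every $k$. Thus it is PSPACE-hard even to distinguish list number $1$ from list number $\infty$.

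**Computing the List Number.** Relations that are first-order definable from automatic relations are automatic, and their automata can be computed [KN95]. Representing $N$ by the length of a word turns (1) into a first-order definition of $\Psi(L_y,k)$ for each fixed $k$. So each $k$-Angluin condition is decidable. If there is no pump, we test $k=1,2,\dots$ until one succeeds. This completes the proof of Theorem 3. ∎

### 7.2 One Counter $\implies$ No Computable Bound

*Proof of Theorem 4.* It is undecidable whether a deterministic two-counter machine halts when started with empty counters [Min67]. Given such a machine, write a configuration as $qa^ib^j$, where $q$ is the control state and $i,j$ are the counter values. The names are the words
$$y=\circ^{i_1}C_1\diamond\ \cdots\ \circ^{i_t}C_t\diamond,\qquad t\ge0,$$
subject to two rules. First, $C_1$ is the initial configuration. Second, each later control state is the one prescribed by the preceding control state and its zero tests; a halting state has no successor. These names form a regular set.

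Call a name sound if its counter values are also updated correctly. Let $L_y=E_y\cup F_y$. Here $E_y$ contains all words over the name alphabet except the prefixes of $y$ ending in $\diamond$. The set $F_y$ contains the copies of $y$, over a fresh alphabet, with a mark selecting one step and one counter whose update is wrong. A deterministic one-counter automaton can check the marked update, and hence can decide membership in $L_y$.

Languages with unsound names have private strings. Among the languages with sound names, $L_{y'}\subseteq L_y$ holds exactly when $y$ is a prefix of $y'$. If $y$ is sound and $C$ is the next configuration, then $L_{y\circ^NC\diamond}\prec_NL_y$.

By (1), (F1) and (F2), the list number is $T+1$ if the run has $T$ configurations, and is infinite if the machine never halts. A decision procedure for finiteness would therefore decide halting. So would a computable bound on the finite list numbers, since it would bound the length of a halting run. ∎
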